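\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{Proposition}{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ga}{\mathcal{G}_{\alpha}}
\newcommand{\GQ}{\mathcal{G}_{\alpha}^{Q}}
\newcommand{\Fa}{\mathcal{F}_{\alpha}}
\newcommand{\E}{\mathbb{E}}

\title{\bf A row--column view of Rational Speech Act optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
\textbf{\normalsize Abstract.}
Why do a soft-max speaker and a Bayesian listener improve the same objective?
Zaslavsky, Hu, and Levy (2020) proved that the Rational Speech Act (RSA)
recursion is an alternating maximization, by solving two constrained
optimization problems with Lagrange multipliers. Here, we prove their theorem
by summing one table in two orders. When the objective is summed by rows, the
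speaker's update is the equality condition of the classical log-sum inequality.
When it is summed by columns, the listener's update is that same condition. The
proof starts from $\log x\le x-1$, computes no derivative of the objective, and
never writes either agent in normalized form. It covers all priors, costs,
lexica, and rationality parameters of the original theorem. We also deduce the
companion result for the Rate--Distortion variant of RSA.
\end{quote}

\section{Introduction}

Listeners often understand more than an utterance literally says, because they
consider what else the speaker might have said. The Rational Speech Act (RSA)
framework models this ability by a sequence of speakers and listeners, each
responding to the one before (Frank \& Goodman, 2012; Goodman \& Frank, 2016).
Zaslavsky, Hu, and Levy (2020; henceforth ZHL) discovered that every agent in
this sequence maximizes the same tradeoff between utility and entropy. This
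result led them to a Rate--Distortion variant of the model, RD-RSA, and their
objective has since been extended to dialog (Estienne et al., 2025).

ZHL's proof forms a Lagrangian for each agent, solves the first-order
conditions, and appeals to concavity. A shorter proof can be assembled from two
known identities for the Kullback--Leibler (KL) divergence. One is the Gibbs
variational identity, which applies to the speaker (see, e.g., Dymetman, 2026).
The other decomposes a decoder's loss around the Bayesian posterior (Yeung,
2008, Lemma~9.1; Rita et al., 2022; Seo et al., 2026, Lemma~2). Arguments of
this kind go back to Arimoto (1972) and Blahut (1972), and Seo et al.\ have
recently used them for speakers and listeners on a noisy channel.

This note shows that neither the Lagrangians nor the two identities are needed.
It makes two contributions: (1)~We prove ZHL's main theorem (their
Proposition~1) by observing that the two RSA equations are a single equality
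condition, applied to the rows and to the columns of the objective. (2)~We
derive their RD-RSA theorem (their Proposition~2, whose proof is only outlined
there) by a change of cost function. The ingredients are not new. The log-sum
inequality is textbook material (Cover \& Thomas, 2006, Theorem~2.7.1) and a
standard tool for alternating minimization (Csisz\'ar \& Tusn\'ady, 1984;
Csisz\'ar \& Shields, 2004). The description of pragmatic reasoning by row and
column normalization is also known (e.g., Wang et al., 2020).

\subsection*{The RSA recursion}

A reference game has meanings $m\in\M$ with prior $P(m)$, utterances $u\in\U$,
a lexicon $l(m,u)$, and a cost $C(m,u)$, which usually depends on $u$ alone.
A speaker is a conditional distribution $S(u|m)$, and a listener is a
conditional distribution $L(m|u)$. Utility is $V_L(m,u)=\log L(m|u)-C(m,u)$.
Given a rationality parameter $\alpha\ge0$ and the literal listener
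$L_0(m|u)\propto l(m,u)P(m)$, the agents at depth $t\ge1$ are
\begin{align}
S_t(u|m)&\propto e^{\alpha V_{L_{t-1}}(m,u)}\,,\label{eq:S}\\
L_t(m|u)&\propto P(m)S_t(u|m)\,.\label{eq:L}
\end{align}
We regard all of these objects as tables, with a row for each meaning and a
column for each utterance.

\section{Reading the RSA tradeoff by rows and by columns}

Write $\E_S$ for expectation under $P(m)S(u|m)$. ZHL's tradeoff is
\begin{equation}\label{eq:G}
\Ga[S,L]=H_S(U|M)+\alpha\E_S[V_L]
=\E_S\big[\alpha V_L(m,u)-\log S(u|m)\big]\,.
\end{equation}
Their theorem says that each of \eqref{eq:S} and \eqref{eq:L} maximizes $\Ga$
when the other agent is held fixed, that the updates respect the lexicon, and
that their fixed points are stationary.

The idea of our proof is as follows. Among non-negative vectors $a$ and $b$
with prescribed totals, the sum $\sum_i a_i\log(b_i/a_i)$ is largest exactly
when $a\propto b$. It does not matter which of the two vectors is being chosen.
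Each row of $\Ga$ is a sum of this form, and the speaker chooses its $a$. Up to
terms that the listener cannot affect, each column is also a sum of this form,
and the listener chooses its $b$. Neither agent can change a total. Each
therefore makes its own vector proportional to the other one, which is what
\eqref{eq:S} and \eqref{eq:L} say. Proposition~1 of the Supplementary Material
(SM) gives the precise statement and the whole proof, including the inequality.

As ZHL observe, it follows that
$\Ga[S_t,L_{t-1}]\le\Ga[S_t,L_t]\le\Ga[S_{t+1},L_t]$. These values converge,
because $\Ga\le\log|\U|-\alpha\min C$.

\section{Deriving RD-RSA from RSA}

RD-RSA minimizes
\begin{equation}\label{eq:F}
\Fa[S,L]=I_S(M;U)-\alpha\E_S[V_L]\,,
\end{equation}
where $I_S(M;U)=H_S(U)-H_S(U|M)$. Its speaker differs from \eqref{eq:S} by a
factor $\bar S(u)=\sum_m P(m)S(u|m)$, the marginal probability of the
utterance. Following Blahut (1972), we replace this marginal by a free
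distribution $Q$. For fixed $Q$, the problem is ordinary RSA with cost
$C-\alpha^{-1}\log Q$, and the same inequality shows that the best $Q$ is
$\bar S$. This yields the RD-RSA recursion and identifies the stationary points
of $\Fa$ (SM, Proposition~2).

\section{Properties of the proof}

\subsection*{Structural zeros and the case $\alpha=0$}

Two points in the original statement need to be made precise. First, $\Ga$ is
not differentiable across the boundary of the simplex. As in ZHL's proof,
stationarity therefore refers to the positive coordinates. This restriction
cannot be dropped. Take two equally likely meanings, two utterances, and $C=0$,
and let both agents be the table with $1-\varepsilon$ on the diagonal and
$\varepsilon$ off it. Then $\Ga=(1-\alpha)h(\varepsilon)$, where $h$ is the
binary entropy. For $\alpha<1$ this has slope $+\infty$ at the fixed point
$\varepsilon=0$. The maximization statements have no such restriction: they
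range over all speakers and all listeners.

Second, at $\alpha=0$ the product $\alpha\log0$ must be given a value. We use
$-\infty$, its limit as $\alpha\downarrow0$. With the value $0$ instead, the
speaker is uniform over all utterances and the lexicon claim is false, while
our proof of the other two claims still applies. Under either convention,
other listeners may tie with $L_t$ when $\alpha=0$.

\subsection*{Comparison with earlier arguments}

Relative to ZHL's proof, ours removes two Lagrangians, two systems of
first-order conditions, two concavity arguments, and the separate optimization
argument for zero entries.

The route through KL divergences is closer to ours, and the saving is smaller.
That route first proves that the divergence is non-negative. It then introduces
a partition function for each meaning, and derives an identity for the
speaker's distance from the optimum. Finally, it introduces the utterance
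marginal, and uses Bayes' rule to derive a second identity for the listener.
Both identities serve only to turn given vectors into probability
distributions, so that the first step applies. We carry out the first step
directly for unnormalized vectors, at the same length, and then need neither
identity. The optimal agents also do not have to be known in advance, since the
equality condition produces them.

\subsection*{Could the remaining inequality be avoided?}

Consider a game with a single utterance, $C=0$, and $\alpha=1$. The theorem
then says that $\sum_m P(m)\log L(m)$ is uniquely maximized at $L=P$. After
rescaling, this is the log-sum inequality for a positive vector $a$, with its
equality condition. Any proof of the theorem thus also proves the one
inequality that we use.

\section{Discussion}

The RSA speaker and listener are usually motivated by different principles,
bounded rationality and Bayesian inference. We have shown that their optimality
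has one explanation: each agent controls one of the two vectors in a sum
$\sum_i a_i\log(b_i/a_i)$ whose totals are fixed. The cost function enters only
through quantities that the optimizing agent cannot change, which is why
meaning-dependent costs and RD-RSA require no further inequality. Like ZHL's
theorem, the argument concerns one agent at a time, and does not assert that
the recursion reaches a joint global maximum.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Arimoto, S. (1972). An algorithm for computing the capacity of arbitrary
discrete memoryless channels. \emph{IEEE Transactions on Information Theory,
18}(1), 14--20.
\item Blahut, R. E. (1972). Computation of channel capacity and rate-distortion
functions. \emph{IEEE Transactions on Information Theory, 18}(4), 460--473.
\item Cover, T. M., \& Thomas, J. A. (2006). \emph{Elements of information
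theory} (2nd ed.). Wiley.
\item Csisz\'ar, I., \& Shields, P. (2004). Information theory and statistics:
A tutorial. \emph{Foundations and Trends in Communications and Information
Theory, 1}(4), 417--528.
\item Csisz\'ar, I., \& Tusn\'ady, G. (1984). Information geometry and
alternating minimization procedures. \emph{Statistics and Decisions,
Supplement Issue 1}, 205--237.
\item Dymetman, M. (2026). Exponential families from a single KL identity.
arXiv:2604.28036.
\item Estienne, L., Ben Zenou, G., Naderi, N., Cheung, J. C. K., \& Piantanida,
P. (2025). Collaborative Rational Speech Act: Pragmatic reasoning for
multi-turn dialog. In \emph{Proceedings of EMNLP 2025}.
\item Frank, M. C., \& Goodman, N. D. (2012). Predicting pragmatic reasoning in
language games. \emph{Science, 336}(6084), 998.
\item Goodman, N. D., \& Frank, M. C. (2016). Pragmatic language interpretation
as probabilistic inference. \emph{Trends in Cognitive Sciences, 20}(11),
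818--829.
\item Rita, M., Tallec, C., Michel, P., Grill, J.-B., Pietquin, O., Dupoux, E.,
\& Strub, F. (2022). Emergent communication: Generalization and overfitting in
Lewis games. arXiv:2209.15342.
\item Seo, H., Lee, K., Kim, S.-H., \& Bennis, M. (2026). Semantic
communication over noisy channels: Semantics-native speaker--listener design.
arXiv:2612.20472.
\item Wang, P., Wang, J., Paranamana, P., \& Shafto, P. (2020). A mathematical
theory of cooperative communication. In \emph{Advances in Neural Information
Processing Systems 33}. arXiv:1910.02822.
\item Yeung, R. W. (2008). \emph{Information theory and network coding}.
Springer.
\item Zaslavsky, N., Hu, J., \& Levy, R. P. (2020). A Rate--Distortion view of
human pragmatic reasoning. arXiv:2005.06641.
\end{list}
\endgroup

\newpage
\setcounter{section}{0}
\begin{center}
{\LARGE Supplementary Material}
\end{center}

\section{Reading the RSA tradeoff by rows and by columns}

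We first fix the setting. The sets $\M$ and $\U$ are finite, the lexicon is a
map $l:\M\times\U\to[0,1]$, and the cost is any map
$C:\M\times\U\to\mathbb{R}$. Meanings of prior zero do not contribute to the
objectives and are discarded, so $P>0$. Logarithms are natural, and
$\alpha\log0=-\infty$ for all $\alpha\ge0$. In an expectation, or in a sum
$\sum_i a_i\log(\cdot)$, a term of weight zero counts as $0$.

A table is \emph{proper} if it has no zero row and no zero column. The updates
\eqref{eq:S} and \eqref{eq:L} can be normalized exactly when their inputs are
proper. We thus assume that $l$, and hence $L_0$, is proper.

The \emph{face} of a pair $(S,L)$ is the set of speaker--listener pairs with
exactly the same zero entries. It is an open subset of an affine space. If
$\Ga$ or $\Fa$ is finite at $(S,L)$, then it is smooth on this face, and
$(S,L)$ is called \emph{stationary} if the differential along the face vanishes
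at $(S,L)$. For positive tables, this is the usual notion of stationarity under
the normalization constraints.

\begin{Proposition}[RSA optimization; ZHL, Proposition 1]\label{prop:rsa}
For every $\alpha\ge0$ and $t\ge1$:
\begin{itemize}
\item Given any proper $L_{t-1}$, the speaker \eqref{eq:S} is the unique
maximizer of $\Ga[\,\cdot\,,L_{t-1}]$ over all speakers. Given any proper
$S_t$, the listener \eqref{eq:L} maximizes $\Ga[S_t,\,\cdot\,]$ over all
listeners, uniquely if $\alpha>0$.
\item Each update has the same zeros as its input. In particular, all iterates
are proper, and an update vanishes wherever $l$ does if its input has this
property.
\item Every fixed point $(S^*,L^*)$ of \eqref{eq:S}--\eqref{eq:L} is stationary
for $\Ga$.
\end{itemize}
\end{Proposition}

\begin{proof}
First, for non-negative vectors $a,b$ with totals $A,B>0$,
\begin{equation}\label{eq:logsum}
\Phi(a,b):=\sum_i a_i\log\frac{b_i}{a_i}\;\le\;A\log\frac BA\,,
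\qquad\text{with equality iff } a\propto b\,.
\end{equation}
To see this, put $c=A/B$ and sum the inequalities
$a_i\log(cb_i/a_i)\le cb_i-a_i$. Each is $\log x\le x-1$ if $a_i>0$ and is
trivial if $a_i=0$, and each is tight exactly when $a_i=cb_i$.

Next, sum \eqref{eq:G} by rows and by columns:
\begin{align}
\Ga[S,L]&=\sum_m P(m)\,\Phi\big(S(\cdot|m),\;e^{\alpha V_L(m,\cdot)}\big)
\label{eq:rows}\\
&=\alpha\sum_u\Phi\big(P(\cdot)S(u|\cdot),\;L(\cdot|u)\big)+R[S]\,,
\label{eq:cols}
\end{align}
where $R[S]=H_S(U|M)+\alpha\E_S[\log(PS)-C]$ is finite and does not involve
$L$. The totals of the vectors in \eqref{eq:rows} do not depend on $S$, and
those in \eqref{eq:cols} do not depend on $L$. So by \eqref{eq:logsum}, every
row term is maximal in $S$ exactly when \eqref{eq:S} holds, and every column
term is maximal in $L$ exactly when \eqref{eq:L} holds. This is the first
claim.

Finally, the second claim is immediate from \eqref{eq:S} and \eqref{eq:L},
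because $C$ is finite and $P>0$. At a fixed point, $\Ga$ is finite and is
maximal in each argument by the first claim. Both partial differentials along
the face therefore vanish, which is the third claim.
\end{proof}

\section{Deriving RD-RSA from RSA}

Recall that $\bar S(u)=\sum_m P(m)S(u|m)$. The RD-RSA recursion starts from a
proper $L_0$ and a positive distribution $\bar S_0$ on $\U$. At depth $t$ it
sets $S_t(u|m)\propto\bar S_{t-1}(u)e^{\alpha V_{L_{t-1}}(m,u)}$, computes the
marginal $\bar S_t$, and defines $L_t$ by \eqref{eq:L}.

\begin{Proposition}[RD-RSA; ZHL, Proposition 2 and the remark after it]
For every $\alpha>0$:
\begin{itemize}
\item The RD-RSA recursion is an alternating minimization, along which
$\Fa[S_t,L_t]$ never increases.
\item A pair $(S,L)$ at which $\Fa$ is finite is stationary for $\Fa$ if and
only if
\begin{equation}\label{eq:rd}
S(u|m)\propto\bar S(u)e^{\alpha V_L(m,u)}\,,\qquad
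L(m|u)=\frac{P(m)S(u|m)}{\bar S(u)}\ \text{ whenever }\bar S(u)>0\,.
\end{equation}
\end{itemize}
\end{Proposition}

\begin{proof}
For a positive distribution $Q$ on $\U$, let $\GQ$ be the tradeoff \eqref{eq:G}
with cost $C-\alpha^{-1}\log Q$. The RSA speaker for this cost is proportional
to $Q(u)e^{\alpha V_L(m,u)}$. By \eqref{eq:F} and \eqref{eq:logsum},
\begin{equation}\label{eq:Q}
-\GQ[S,L]=\Fa[S,L]-\Phi(\bar S,Q)\;\ge\;\Fa[S,L]\,,
\end{equation}
with equality at $Q=\bar S$. By Proposition~\ref{prop:rsa} and \eqref{eq:Q},
the three updates minimize $-\GQ[S,L]$ over $S$, $Q$, and $L$ in turn. Here
each $S_t$ is proper, so each $\bar S_t$ is positive. The value after round $t$
is $\Fa[S_t,L_t]$, which gives the first claim.

For the second claim, delete the utterances with $\bar S(u)=0$. They do not
affect $\Fa$ on the face of $(S,L)$, and \eqref{eq:rd} places no condition on
them. Now fix $Q=\bar S$. The function $S'\mapsto\Phi(\bar S',Q)$ is smooth on
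the face and maximal at $S'=S$, so its differential vanishes there. By
\eqref{eq:Q}, the pair $(S,L)$ is thus stationary for $\Fa$ if and only if it
is stationary for $\GQ$. Moreover, \eqref{eq:rd} says exactly that $(S,L)$ is
an RSA fixed point for the modified cost. Hence \eqref{eq:rd} implies
stationarity, by Proposition~\ref{prop:rsa}.

Conversely, suppose that $(S,L)$ is stationary. Since $\GQ$ is concave in each
argument, each agent is optimal among the alternatives that vanish wherever it
does. Finiteness forces $S$ to vanish wherever $L$ does, so the Bayesian
listener for $S$ is one of the listener's alternatives. It is the unique
maximizer by Proposition~\ref{prop:rsa}, and so it equals $L$. Consequently $S$
and $L$ have the same zeros. The RSA speaker for $L$ and the modified cost is
then one of the speaker's alternatives, and by uniqueness it equals $S$. This
gives \eqref{eq:rd}.
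\end{proof}

\end{document}
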